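\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}[1]{\langle #1\rangle_j}

\begin{document}
\title{\bf Optimal Monotone Mean-Variance Problem in a Catastrophe Insurance Model with General Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
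\noindent We study investment and reinsurance under the monotone mean-variance (MMV) criterion when ordinary and catastrophe claims form a multivariate marked Hawkes process with general kernels. This contains the shot-noise model of Li, Guo and Liang, and only second moments are assumed. The value is finite if and only if the minimal solution of a deterministic Volterra equation is integrable. Under a spanning condition we obtain the value, an optimal feedback strategy and the worst-case measure explicitly, for every horizon at which the value is finite. Self-excitation can make the value infinite beyond a finite horizon, even for a subcritical claim process, and we determine the threshold. For proportional reinsurance and a stock with nonzero risk premium, the MMV and classical mean-variance values coincide if and only if the spanning condition holds. Thus, in the shot-noise model with non-cheap reinsurance, the two values differ whenever the loss from a catastrophe is not proportional to its impact on the claim intensity.
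\end{abstract}

\section{Introduction}

A catastrophe costs an insurer more than its immediate loss. An earthquake is followed by aftershocks and fires, and one cyber incident prepares the next. These secondary claims may cause further claims in several lines of business, and their frequency need not decay exponentially. An insurer who buys protection continuously must allow for this contagion, which changes both its future claims and the future price of its cover.

The standard models are the Cox process with shot-noise intensity \cite{DJ}, the Hawkes process \cite{Hawkes}, and the dynamic contagion process \cite{DZ}, which combines the two. For dynamic contagion claims, \cite{CLL} and \cite{ST} find time-consistent mean-variance (MV) strategies, and \cite{CC} maximizes exponential utility. Precommitted MV portfolios for assets with exponential-kernel Hawkes jumps are described in \cite{SZ} through a nonlocal partial differential equation. For Volterra volatility models, \cite{AMP} and \cite{DG} reduce the MV problem to Riccati--Volterra equations, and verify the solution under additional integrability conditions.

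The MMV criterion of \cite{MMRT} repairs the failure of the MV criterion to prefer more wealth to less. The two give the same optimal portfolios when prices are continuous \cite{SL,Cerny}, but jumps can separate them \cite{LLP}. The MMV portfolio problem with independent returns is solved completely in \cite{CRS}. In insurance, \cite{LGT} treats compound Poisson claims, and \cite{SX} adds bounded random market coefficients and cone constraints. The work closest to ours is that of Li, Guo and Liang \cite{LGL}, whose Theorem 3.1 solves the MMV problem in a shot-noise catastrophe model. That theorem has three structural hypotheses: the impact of a catastrophe decays exponentially, ordinary claims trigger no further claims, and the impact of a catastrophe is a fixed multiple of its loss.

In this paper we remove the first two hypotheses and determine exactly what the third one does. There are $d$ lines of business. An event with mark $z$ in line $j$ adds $h_{ij}(s,z)$ to the intensity of line $i$ at time lag $s$. We prove three results.
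\begin{enumerate}
\item Theorem \ref{main} gives a necessary and sufficient condition for the value to be finite. It then solves the problem explicitly under a spanning condition (S), which holds in the model of \cite{LGL}. No Markov property, stability condition or exponential moment is required.
\item Theorem \ref{horizon} decides when the value is finite for all horizons, for impacts proportional to losses. For one self-exciting line with reinsurance loading $\kappa$, the critical branching ratio is below $1/(1+(2+\sqrt2)\kappa)$ for every claim distribution, and the constant $2+\sqrt2$ is optimal.
\item Theorem \ref{unspanned} treats proportional reinsurance with arbitrary dependence between losses and impacts. It shows that (S) is necessary for a value of the form found in \cite{LGL}. If the stock has a nonzero risk premium, (S) is also necessary for the MMV and MV values to agree. Without (S) we obtain explicit two-sided bounds and an asymptotically optimal strategy.
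\end{enumerate}

Several ingredients are known. The link between MMV optimization and nonnegative pricing densities of least variance is from \cite{Cerny}. The local truncated quadratic problem and the positive-part feedback rule appear in \cite{LLP,CRS}. Exponential-affine functionals of forward intensities are used in \cite{GK}. Our process $1/M$ plays the role of the opportunity process of \cite{CK07}, and the hedging decomposition in Section 4 follows that paper.

The main difficulty is verification. A candidate density of the right form need not be variance-optimal \cite{CKcounter}, and a separate argument is needed even in Heston's model \cite{CKheston}. Here the number of claims may have no exponential moment. We verify the Picard iterates of the Volterra equation one at a time, in the manner of policy improvement. The inequality proved for one iterate supplies the uniform integrability needed for the next.

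Section 2 sets up the model and the Volterra equations. Section 3 contains the main theorem, the efficient frontier and the critical horizon. Section 4 studies the model without the spanning condition. Section 5 gives numerical examples, and Section 6 concludes. The proofs are in the appendices.

\section{Model Formulation}

\subsection{Insurance Model}

Fix a horizon $T>0$ and a Polish mark space $E$. The events of line $j\in\{1,\dots,d\}$ form a marked point process $N_j(dt,dz)$, and no two events are simultaneous. Under $P$ the compensator of $N_j$ is $\lambda_j(t)F_j(dz)dt$, where $F_j$ is a probability measure and
\begin{equation}\label{intensity}
\lambda_i(t)=g_i(t)+\sum_{j}\int_{(0,t)}\int_E h_{ij}(t-s,z)N_j(ds,dz).
\end{equation}
The functions $g_i:[0,\infty)\to(0,\infty)$ are continuous, and the kernels $h_{ij}\ge0$ are Borel. We write $\widetilde N_j$ for the compensated measure, and
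\[
\av{f}=\int_E f\,dF_j,\qquad H_j(z)=\sum_i\int_0^T h_{ij}(s,z)ds,\qquad \Lambda(t)=\sum_j\int_0^t\lambda_j(s)ds .
\]
The financial market has interest rate $r$ and a Black--Scholes stock with drift $\mu_0$ and volatility $\sigma_0>0$. Its Brownian motion $W$ is independent of the claims. The filtration $(\cF_t)$ is the usual augmentation of the one generated by $W$ and the $N_j$.

Line $j$ has $m_j$ covers, for example a quota share, excess-of-loss layers or an index-linked contract. They pay the vector $\ell_j(z)\in\R^{m_j}$ at an event with mark $z$, and cost $p_j\lambda_j(t)$ per unit of time. We assume throughout that, for every $j$,
\begin{itemize}
\item[(A1)] $\av{|\ell_j|^2+H_j^2}<\infty$;
\item[(A2)] if $\phi\in\R^{m_j}\setminus\{0\}$ and $\phi\cdot\ell_j\le0$ $F_j$-a.e., then $\phi\cdot p_j<0$.
\end{itemize}
Condition (A2) excludes redundant covers and arbitrage among covers. An important special case, in which (A2) is automatic, is proportional reinsurance with positive loadings:
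\begin{itemize}
\item[(P)] $m_j=1$, $\ell_j>0$ and $p_j>\mu_j:=\av{\ell_j}$ for every $j$.
\end{itemize}

In line $j$ the insurer owes the claims $w_j\cdot\ell_j(z)$, where $w_j\in\R^{m_j}$, and earns premiums at rate $p_j^0\lambda_j(t)$. It buys $w_j-u_j(t)$ units of cover, so $u_j(t)$ is its retention. Put $\bar c_j=w_j\cdot p_j-p_j^0$; reinsurance in line $j$ is called \emph{cheap} if $\bar c_j=0$. The insurer also holds the amount $\pi(t)$ in the stock. As in \cite{LGL}, the positions are not constrained. With $\chi=(\mu_0-r)/\sigma_0$ and
\[
dS_0=dW+\chi\,dt,\qquad dS_j=p_j\lambda_j\,dt-\int_E\ell_j(z)N_j(dt,dz),
\]
the surplus satisfies
\[
dX=rX\,dt+\sigma_0\pi\,dS_0+\sum_j u_j\cdot dS_j-\sum_j\bar c_j\lambda_j\,dt,\qquad X(0)=x_0 .
\]
A \emph{strategy} is a predictable pair $(\pi,u)$ with $\int_0^T(\pi^2+\sum_j|u_j\cdot p_j|\lambda_j)dt<\infty$ a.s. Setting $c_j(t)=\bar c_je^{r(T-t)}$, we have $X(T)=e^{rT}x_0+G(T)-L$, where
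\[
G(t)=\int_0^te^{r(T-s)}\Big(\sigma_0\pi\,dS_0+\sum_ju_j\cdot dS_j\Big),\qquad L=\sum_j\int_0^Tc_j\lambda_j\,dt .
\]
We call $G$ the gain process. The random liability $L$ is the net cost of full reinsurance.

\begin{example}\label{shot}
The model of \cite{LGL} has $d=2$, $E=(0,\infty)$, $g_1(t)=\lambda_0e^{-\delta t}$, $g_2=\rho$ and $h_{12}(s,z)=ze^{-\delta s}$, all other kernels being zero. The covers are $\ell_1(z)=z$ and $\ell_2(z)=kz$, with $w_1=w_2=1$. The insurer's loadings are $\kappa,\iota$ and the reinsurer's are $\kappa_r,\iota_r$.
\end{example}

\subsection{Monotone Mean-Variance Criterion}

Let $\mathcal D=\{Z\in L^2(\cF_T):Z\ge0,\ \E Z=1\}$. For a risk aversion $\theta>0$ and a random variable $X$ with $X^-\in L^2$, the MMV criterion is
\begin{equation}\label{mmv}
V_\theta(X)=\inf_{Z\in\mathcal D}\Big\{\E[ZX]+\frac1{2\theta}(\E Z^2-1)\Big\}.
\end{equation}
Let $\cG$ be the space of terminal gains of bounded strategies, which lies in $L^2$ by Lemma \ref{dual} below. Let $\cG^\perp$ be its orthogonal complement, and put $\cM=\cG^\perp\cap\mathcal D$. For $Z\in L^2$ we write $Z(t)$ for the c\`adl\`ag martingale $\E[Z|\cF_t]$.

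\begin{definition}
A strategy is admissible if $G(T)^-\in L^2$ and $\E[ZG(T)]\le0$ for all $Z\in\cM$.
\end{definition}

\begin{problem}
Find $\cV=\sup V_\theta(X(T))$ over the admissible strategies, and a strategy that attains it.
\end{problem}

The budget constraint in the definition serves to exclude doubling strategies. The next lemma, a standard duality, shows that every class between the bounded and the admissible strategies gives the same value.

\begin{lemma}\label{dual}
The claim process does not explode, $\Lambda(T)\in L^2$, and $\sup_t|G(t)|\in L^2$ for every bounded strategy. The supremum of $V_\theta(X(T))$ over bounded strategies equals $\cV$, and, with $\inf\emptyset=+\infty$,
\[
\cV=\inf_{Z\in\cM}J(Z),\qquad J(Z):=e^{rT}x_0-\E[ZL]+\frac1{2\theta}(\E Z^2-1).
\]
\end{lemma}

\subsection{Volterra Equations}

In general there is no finite-dimensional Markov state. Two deterministic equations take the place of the Hamilton-Jacobi-Bellman-Isaacs equation. For $f=(f_1,\dots,f_d)$ on $[0,T]$, nonnegative or integrable, define (with $0\cdot\infty=0$)
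\[
(\cK f)_j(t,z)=\sum_i\int_t^Tf_i(s)h_{ij}(s-t,z)ds,\qquad
\Gamma^f(t)=\sum_i\int_t^Tf_i(s)\lambda_i^t(s)ds .
\]
Here $\lambda_i^t(s)=g_i(s)+\sum_j\int_{(0,t]}\int_Eh_{ij}(s-v,z)N_j(dv,dz)$ is the part of $\lambda_i(s)$ already determined at time $t<s$. In particular $\Gamma^f(0)=\sum_i\int_0^Tf_ig_i\,ds$. For integrable $f$, Fubini's theorem gives
\begin{equation}\label{dGamma}
d\Gamma^f=-\sum_jf_j\lambda_j\,dt+\sum_j\int_E(\cK f)_j(t,z)N_j(dt,dz).
\end{equation}
Indeed, $(\cK|f|)_j$ is $dt\otimes F_j$-integrable by (A1), hence a.s.\ finite at the finitely many events. This also shows that $\int_0^T|f_j|\lambda_j\,dt<\infty$ a.s.

For $\phi\in\R^{m_j}$ and Borel $a:E\to[0,\infty]$, let
\[
\Phi_j(\phi,a)=1+2\phi\cdot p_j-\av{(1+\phi\cdot\ell_j)_+^2e^{-a}},\qquad \Psi_j(a)=\sup_\phi\Phi_j(\phi,a)\in[0,\infty].
\]
The first equation is
\begin{equation}\label{volterra}
\psi_j(t)=\Psi_j\big((\cK\psi)_j(t,\cdot)\big),\qquad j=1,\dots,d .
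\end{equation}
Its Picard iterates are $\psi^0=0$ and $\psi_j^{n+1}(t)=\Psi_j((\cK\psi^n)_j(t,\cdot))$. They increase with $n$ because $\Psi_j$ and $\cK$ are monotone. From now on $\psi$ denotes their limit, which may take the value $\infty$. The letter $C$ denotes a finite constant that may change from line to line.

\begin{lemma}\label{coeff}
\begin{itemize}
\item[(i)] Each $\psi^n$ is bounded, and $\Phi_j(\cdot,(\cK\psi^n)_j(t,\cdot))$ has a bounded Borel maximizer $\phi_j^n(t)$. The limit $\psi$ is the minimal nonnegative solution of \eqref{volterra}. It is a nondecreasing function of $T-t$ alone.
\item[(ii)] Let $\psi$ be integrable and put $a_j=(\cK\psi)_j$. For $t\in(0,T]$, $\Phi_j(\cdot,a_j(t,\cdot))$ has a Borel maximizer $\phi_j(t)$, and $\psi,\phi$ are bounded on $[\epsilon,T]$ for each $\epsilon>0$. The function $y_j=(1+\phi_j\cdot\ell_j)_+e^{-a_j}$ satisfies
\begin{equation}\label{foc}
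\av{y_j\ell_j}=p_j,\qquad \psi_j=1+\phi_j\cdot p_j-\av{y_j}=\av{y_j^2e^{a_j}-2y_j+1},
\end{equation}
and $\av{y_j^2e^{a_j}}+|\phi_j\cdot p_j|\le C(1+\psi_j)$.
\item[(iii)] Under (P), for $a$ finite $F_j$-a.e., the unique maximizer of $\Phi_j(\cdot,a)$ is
\[
\frac{p_j-\av{\ell_je^{-a}}}{\av{\ell_j^2e^{-a}}}>0,\quad\text{and}\quad
\Psi_j(a)=1-\av{e^{-a}}+\frac{(p_j-\av{\ell_je^{-a}})^2}{\av{\ell_j^2e^{-a}}}.
\]
\end{itemize}
\end{lemma}

The second equation describes the hedge of $L$. The matrix $\Sigma_j=\av{\ell_j\ell_j^\top}$ is invertible by (A2). Consider
\begin{equation}\label{linear}
\gamma_j(t)=c_j(t)+\xi_j(t)\cdot p_j,\qquad \xi_j(t)=\Sigma_j^{-1}\av{\ell_j\,(\cK\gamma)_j(t,\cdot)} .
\end{equation}
This is a linear convolution equation, and its kernel is integrable by (A1). It is a contraction in both $L^1$ and $L^\infty$ with weight $e^{-\beta(T-t)}$, for large $\beta$. Hence it has a unique integrable solution $\gamma$, and $\gamma,\xi$ are bounded. The \emph{spanning condition} is
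\begin{itemize}
\item[(S)] $(\cK\gamma)_j(t,z)=\xi_j(t)\cdot\ell_j(z)$ for $dt\otimes F_j$-a.e.\ $(t,z)$ and every $j$.
\end{itemize}
It says that the covers can offset the change in future reinsurance costs caused by an event. It holds in each of the following cases.
\begin{itemize}
\item[(a)] $h_{ij}(s,z)=k_{ij}(s)\cdot\ell_j(z)$ for some functions $k_{ij}$. This includes Example \ref{shot}. It also includes an arbitrary joint law of loss and impact, if a cover indexed to the impact is traded.
\item[(b)] The kernels are arbitrary, and reinsurance is cheap in every line that can be excited. Then $\cK c=0$, so $\gamma=c$ and $\xi=0$.
\end{itemize}

\section{Value Function and Optimal Strategies}

We state the main result first and then the steps that lead to it. The proofs are in Appendix A. For $f\ge0$ put
\[
M^f(t)=\exp\{\chi^2(T-t)+\Gamma^f(t)\}\ge1,\qquad M=M^\psi .
\]

\begin{theorem}\label{main}
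\begin{itemize}
\item[(i)] $\cV<\infty$ if and only if $\psi$ is integrable on $[0,T]$.
\item[(ii)] Suppose that $\psi$ is integrable and (S) holds. Then
\begin{equation}\label{value}
\cV=e^{rT}x_0-\sum_j\int_0^T\gamma_jg_j\,dt+\frac1{2\theta}\bigg(\exp\Big\{\chi^2T+\sum_j\int_0^T\psi_jg_j\,dt\Big\}-1\bigg).
\end{equation}
Define the target $\bar x$ and the shortfall $D$ by
\begin{equation}\label{shortfall}
\bar x=e^{rT}x_0-\Gamma^\gamma(0)+\frac{M(0)}\theta,\qquad D(t)=\bar x-e^{r(T-t)}X(t)+\Gamma^\gamma(t).
\end{equation}
The following feedback strategy is admissible and optimal:
\begin{equation}\label{feedback}
\pi^*(t)=e^{-r(T-t)}\frac{\mu_0-r}{\sigma_0^2}D(t-)^+,\qquad
u_j^*(t)=e^{-r(T-t)}\big(\phi_j(t)D(t-)^+-\xi_j(t)\big).
\end{equation}
At its terminal wealth $X^*(T)$, the infimum in \eqref{mmv} is attained only by $Y(T)$, where
\begin{equation}\label{Y}
dY(t)=Y(t-)\Big(-\chi\,dW+\sum_j\int_E(y_j(t,z)-1)\widetilde N_j(dt,dz)\Big),\qquad Y(0)=1 .
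\end{equation}
Moreover, $Y(T)=\theta(\bar x-X^*(T))^+$ and $\E Y(T)^2=M(0)$.
\end{itemize}
\end{theorem}

In Example \ref{shot} the iteration stops after two steps, so $\psi$ is bounded. In the notation of \cite{LGL} one finds $\psi_1=\kappa_r^2\mu_1^2/\sigma_1^2$, $a_2(t,z)=\eta(t)z$, $M=e^{\eta\lambda+\zeta}$, $\Gamma^\gamma=-(\alpha\lambda+\beta)$ and $\xi_2=-\alpha/k$. Then \eqref{feedback} is the strategy of their Theorem 3.1.\footnote{We take $\beta$ in the integral form given in their Appendix A.3. Formula \eqref{value} agrees with their Proposition 3.1 and Lemma 3.2, up to the constant $-1/(2\theta)$ that their auxiliary game omits. At $t=0$, the value printed in their Theorem 3.1 has $M(0)/\theta$ in place of $M(0)/(2\theta)$.}

The proof has three steps. The first and main one bounds the second moment of every pricing density from below. It does not assume that $\psi$ is finite.

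\begin{proposition}\label{key}
Let $Z\in\cM$, or let (P) hold and $Z\in\cG^\perp$. Then, almost surely,
\[
Z(t)^2M^{\psi^n}(t)\le\E[Z^2|\cF_t]\qquad\text{for all $t\in[0,T]$ and all $n$}.
\]
If $\psi$ is integrable, the same holds with $M$ in place of $M^{\psi^n}$, and so $Z(\cdot)^2M$ is of class (D).
\end{proposition}

The second step shows that the bound is attained, and relates the attaining density to a wealth process.

\begin{lemma}\label{relation}
Let $\psi$ be integrable. Then $Y$ is a square-integrable martingale, $Y(T)\in\cM$ and $\E Y(T)^2=M(0)$. The solution of
\begin{equation}\label{D}
dD=-D(t-)^+\Big(\chi\,dS_0+\sum_j\phi_j\cdot dS_j\Big),\qquad D(0)=M(0)/\theta,
\end{equation}
satisfies $\theta D^+=YM$, and $\E[ZD(T)]\ge D(0)$ for all $Z\in\cM$. Under (P), $D>0$ and $\E[ZY(T)]=M(0)\E Z$ for all $Z\in\cG^\perp$.
\end{lemma}

The third step uses (S) to identify the solution of \eqref{D} with the shortfall \eqref{shortfall}, and checks that the resulting pair is a saddle point.

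\subsection{MMV Efficient Frontier}

With several covers in one line, a jump can carry the wealth past its target. The criterion ignores the excess, so the frontier concerns the capped wealth.

\begin{corollary}
In the setting of Theorem \ref{main}(ii), let $X^c=X^*(T)\wedge\bar x$. For every $\theta>0$,
\[
\big(\E X^c-e^{rT}x_0+\Gamma^\gamma(0)\big)^2=(M(0)-1)\,\Var X^c .
\]
Under (P), $X^c=X^*(T)$.
\end{corollary}
\begin{proof}
We have $X^c=\bar x-Y(T)/\theta$, $\E Y(T)=1$ and $\Var Y(T)=M(0)-1$. Under (P), $Y(T)>0$.
\end{proof}

\subsection{Critical Horizon}

In this subsection impacts are proportional to losses, as in \cite{LGL}, but any line may excite any line. Let $E=(0,\infty)$, $\ell_j(z)=z$, $p_j=(1+\kappa_j)\mu_j$ with $\kappa_j>0$, and $h_{ij}(s,z)=k_{ij}(s)z$ with $\|k_{ij}\|:=\int_0^\infty k_{ij}<\infty$. We assume that there is $\omega>0$ such that each kernel with $\|k_{ij}\|>0$ satisfies $\int_0^\epsilon k_{ij}\ge\epsilon^\omega$ for all small $\epsilon$. Exponential, gamma and power-law kernels $(1+s)^{-1-b}$, $b>0$, all qualify.

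By Lemma \ref{coeff}(iii), $\psi_j(t)=f_j(\eta_j(T-t))$, where
\[
f_j(x)=1-\av{e^{-xz}}+\frac{(p_j-\av{ze^{-xz}})^2}{\av{z^2e^{-xz}}},\qquad f_j(\infty)=\infty,
\]
and $\eta$ is the minimal nonnegative solution of
\begin{equation}\label{eta}
\eta_j(s)=\sum_i\int_0^sk_{ij}(v)f_i(\eta_i(s-v))dv .
\end{equation}
Let $T^*=\sup\{s:\max_j\eta_j(s)<\infty\}$. By Theorem \ref{main}(i), $\cV<\infty$ for $T<T^*$ and $\cV=\infty$ for $T>T^*$.

\begin{theorem}\label{horizon}
\begin{itemize}
\item[(i)] $T^*>0$. Moreover, $T^*=\infty$ if and only if some $x\in[0,\infty)^d$ satisfies $x_j\ge\sum_i\|k_{ij}\|f_i(x_i)$ for all $j$.
\item[(ii)] Suppose that only line 1 can be excited, and let $\varrho=\mu_1\|k_{11}\|$ be its branching ratio. Then $T^*=\infty$ if and only if $\varrho\le\varrho^*:=\max_{x>0}\mu_1x/f_1(x)$. For every claim distribution $F_1$ with finite variance,
\[
\varrho^*<\frac1{1+(2+\sqrt2)\kappa_1},\qquad\text{and}\qquad \varrho^*=1-(2+\sqrt2)\kappa_1+o(\kappa_1)\quad\text{as }\kappa_1\downarrow0 .
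\]
\item[(iii)] If in (ii) $k_{11}(s)=k_0e^{-\delta s}$ and $\varrho>\varrho^*$, then $T^*=\int_0^\infty(k_0f_1(x)-\delta x)^{-1}dx$.
\end{itemize}
\end{theorem}

The explosion has a simple cause. A retained claim raises the intensity, and with it the volume of business on which a loading can be earned. Losses therefore come together with better opportunities to recover them, and self-excitation compounds this effect.

\section{Optimization Problem for the Model with Unspanned Contagion}

In this section we assume (P) and that $\psi$ is integrable. The kernels $h_{ij}$ are arbitrary and (S) may fail. The proofs are in Appendix B. We first price $L$ under the density $Y(T)$. Put $(\mathcal Lf)_j(t)=\av{y_j(t,\cdot)(\cK f)_j(t,\cdot)}$.

\begin{lemma}\label{neumann}
The series $\hat\gamma=\sum_{n\ge0}\mathcal L^nc$ converges absolutely on $(0,T]$, solves $\hat\gamma=c+\mathcal L\hat\gamma$, and satisfies $|\hat\gamma_j|\le C\psi_j$.
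\end{lemma}

Define the hedge ratio $\hat\xi_j$, the residual $q_j$ and the hedging error $\varepsilon\ge0$ by
\[
b_j=(\cK\hat\gamma)_j,\qquad \hat\xi_j=\frac{\av{b_j\ell_je^{-a_j}}}{\av{\ell_j^2e^{-a_j}}},\qquad q_j=b_j-\hat\xi_j\ell_j,
\]
\[
\varepsilon^2=\sum_j\int_0^T\av{q_j^2e^{-a_j}}\,\E\Big[\frac{\lambda_j(t)}{M(t)}\Big]dt .
\]
None of these depends on $\theta$. Since $|b_j|\le Ca_j$, we have $\av{q_j^2e^{-a_j}}\le\av{b_j^2e^{-a_j}}\le C$, so $\varepsilon<\infty$. Let $\cV_{MV}$ be the supremum of $\E X(T)-\frac\theta2\Var X(T)$ over bounded strategies, and put
\[
\overline\cV=e^{rT}x_0-\Gamma^{\hat\gamma}(0)+\frac{M(0)-1}{2\theta}.
\]

\begin{theorem}\label{unspanned}
\begin{itemize}
\item[(i)] $\overline\cV-\frac\theta2\varepsilon^2=\cV_{MV}\le\cV\le\overline\cV$. Replacing $\gamma,\xi,D^+$ by $\hat\gamma,\hat\xi,D$ in \eqref{shortfall}--\eqref{feedback} gives an admissible strategy whose MV value is $\cV_{MV}$ and whose MMV value is at least $\cV_{MV}$.
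\item[(ii)] $\varepsilon=0$ if and only if (S) holds.
\item[(iii)] $\cV=\overline\cV-\frac\theta2\varepsilon^2+o(\theta)$ as $\theta\downarrow0$. Hence $\theta\mapsto\cV$ has the form $A+B/\theta$ if and only if (S) holds.
\item[(iv)] If (S) fails, then $\cV<\overline\cV$ for every $\theta>0$. If also $\mu_0\ne r$, then $\cV>\cV_{MV}$ for every $\theta>0$.
\end{itemize}
\end{theorem}

This settles the role of the proportionality hypothesis in \cite{LGL}.

\begin{corollary}
In Example \ref{shot}, let a catastrophe have loss $z_1$ and add $z_2e^{-\delta s}$ to the ordinary intensity, where $(z_1,z_2)$ has any square-integrable law on $(0,\infty)^2$. Let $\kappa_r,\iota_r>0$ and $\mu_0\ne r$. For any $T$ and $\theta$, $\cV=\cV_{MV}$ if and only if $\kappa_r=\kappa$ or $z_1/z_2$ is a.s.\ constant.
\end{corollary}
\begin{proof}
The iteration stops after two steps, so $\psi$ is bounded. We have $(\cK\gamma)_1=0$, $\gamma_1=c_1$ and $(\cK\gamma)_2(t,z)=z_2\int_t^Tc_1(s)e^{-\delta(s-t)}ds$. The last function is a multiple of $z_1$ exactly in the two stated cases. Apply Theorem \ref{unspanned}.
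\end{proof}

\section{Numerical Examples}

We first add self-excitation to the ordinary line of Example \ref{shot}. As in the numerical section of \cite{LGL}, claims are exponential and the reinsurance loading is $\kappa_1=0.105$. With $v=1+\mu_1x$,
\[
f_1(x)=1-\frac1{2v}-(1+\kappa_1)v+\frac{(1+\kappa_1)^2}2v^3 .
\]
The ratio $\mu_1x/f_1(x)$ is largest near $v=1.06$, which gives $\varrho^*\approx0.713$. Constant claim sizes give $\varrho^*\approx0.720$, and the distribution-free bound of Theorem \ref{horizon} is about $0.736$. All three lie well below the stability threshold $\varrho=1$. For exponential claims, an exponential kernel and $\varrho=0.9$, numerical integration places $T^*$ between $13/\delta$ and $14/\delta$.

The next example shows that the positive part in \eqref{feedback} can be active. Take a line that excites nothing, with claims uniform on $\{1,2,3\}$. Let the covers be the two layers $\ell(z)=(z\wedge1,(z-1)_+)$, with prices $p=(4/3,7/3)$. Condition (A2) holds, because $p$ is the mean of $\ell$ weighted by the positive function with values $(1/4,1/2,13/4)$. The first-order condition gives $\phi=(-2,2)$, so $1+\phi\cdot\ell$ takes the values $-1,1,3$. A claim of size 1 thus changes the sign of a positive shortfall. After that claim the insurer only hedges $L$, and $Y$ vanishes.

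\section{Conclusion}

We have characterized finiteness of the MMV value for marked Hawkes claims with general kernels, and solved the problem explicitly under the spanning condition. Two effects appear that are absent from the model of \cite{LGL}: a finite critical horizon, and a strict gap between the MMV and MV values under proportional reinsurance. When the spanning condition fails, our explicit strategy is optimal only up to $o(\theta)$, and we have no closed form for an exact MMV optimizer. Constraints on the retentions and the random market coefficients of \cite{SX} are not treated here.

\begin{appendices}

\section{Proofs of Statements in Sections 2 and 3}

\subsection{Proof of Lemma \ref{dual}}
\begin{proof}
Choose $\beta$ so large that $H_j^\beta(z)=\sum_i\int_0^Te^{-\beta s}h_{ij}(s,z)ds$ satisfies $\av{H_j^\beta}\le1/2$ for all $j$. Put $\bar g=\sum_i\int_0^Tg_i\,ds$ and, before explosion,
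\[
A(t)=\sum_i\int_0^te^{-\beta s}\lambda_i\,ds,\qquad B(t)=\sum_j\int_0^t\int_Ee^{-\beta s}H_j^\beta(z)\widetilde N_j(ds,dz).
\]
By \eqref{intensity} and Fubini's theorem, $A$ is finite and $A\le\bar g+\frac12A+B$. The predictable quadratic variation of $B$ is at most $CA$. Let $\tau\le T$ be a stopping time up to which $A$ and the number of events are bounded. Then
\[
\E A(\tau)\le2\bar g,\qquad \E A(\tau)^2\le8\bar g^2+8C\,\E A(\tau).
\]
The expected number of events up to $\tau$ is therefore at most $2e^{\beta T}\bar g$, which excludes explosion. Fatou's lemma gives $\Lambda(T)\in L^2$, so $L\in L^2$. Since $dS_j=(p_j-\av{\ell_j})\lambda_jdt-\int_E\ell_j\widetilde N_j(dt,dz)$, Doob's inequality gives $\sup_t|G(t)|\in L^2$ for bounded strategies.

Bounded strategies are admissible, and $V_\theta(X(T))\le J(Z)$ for every admissible strategy and every $Z\in\cM$. It remains to show that the supremum over bounded strategies is $\inf_\cM J$. We use the Fenchel--Rockafellar theorem \cite[Theorem 1.12]{Brezis} in the following form: if $f$ is a continuous convex real function on a Hilbert space and $\cG$ is a subspace, then $\inf_\cG f=\sup_{Z\in\cG^\perp}\{-f^*(-Z)\}$ in $[-\infty,\infty)$. Take
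\[
f(U)=-V_\theta(e^{rT}x_0-L+U)=\sup_{Z\in\mathcal D}\{-\E[ZU]-J(Z)\}.
\]
This function is finite, convex and lower semicontinuous on $L^2$, hence continuous. Since $J$ is convex and continuous and $\mathcal D$ is closed and convex, $f^*(-Z)$ equals $J(Z)$ on $\mathcal D$ and $+\infty$ elsewhere. The claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{coeff}}
\begin{proof}
Let $a$ be finite $F_j$-a.e. The function $\Phi_j(\cdot,a)$ is concave and continuously differentiable, and $\Phi_j(0,a)\ge0$. For $\phi\ne0$ we have $\Phi_j(s\phi,a)\to-\infty$ as $s\to\infty$. Indeed, either $F_j(\phi\cdot\ell_j>0)>0$ and the integral term grows quadratically, or $\phi\cdot p_j<0$ by (A2). So the closed convex set $\{\Phi_j(\cdot,a)\ge0\}$ is compact, and a maximizer exists. Since $\Phi_j$ increases with $a$, the maximizers for all $a\le CH_j$ lie in the one compact set $\{\Phi_j(\cdot,CH_j)\ge0\}$, and $\Psi_j(a)\le\Psi_j(CH_j)<\infty$. We always select the maximizer of least norm, which is Borel in $t$.

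(i) If $\psi^n\le C$, then $(\cK\psi^n)_j\le CH_j$, so $\psi^{n+1}$ and $\phi^n$ are bounded. Monotone convergence, together with an exchange of the suprema over $n$ and $\phi$, shows that $\psi$ solves \eqref{volterra}. Every nonnegative solution dominates each $\psi^n$ by induction. Finally, $(\cK f)_j(t,z)=\sum_i\int_0^{T-t}f_i(t+s)h_{ij}(s,z)ds$, so by induction each $\psi^n$ is a nondecreasing function of $T-t$ alone.

(ii) An integrable nonincreasing $\psi$ is bounded on $[\epsilon,T]$. There $a_j\le C_\epsilon H_j$, so $\phi_j$ exists and is bounded. The first-order condition is $\av{y_j\ell_j}=p_j$. Hence
\[
\av{y_j^2e^{a_j}}=\av{y_j(1+\phi_j\cdot\ell_j)}=\av{y_j}+\phi_j\cdot p_j .
\]
Together with $\psi_j=1+2\phi_j\cdot p_j-\av{y_j^2e^{a_j}}$, this gives \eqref{foc}. From $2y_j\le\frac12y_j^2e^{a_j}+2$ we get $\av{y_j^2e^{a_j}}\le2(1+\psi_j)$. The bounds on $\av{y_j}$ and $\phi_j\cdot p_j$ follow.

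(iii) On $[0,\infty)$, $\Phi_j(\cdot,a)$ is a strictly concave quadratic whose vertex is the stated positive number. By concavity on $\R$, the vertex is the unique global maximizer.
\end{proof}

\subsection{Four Auxiliary Facts}

Below, $\tau$ ranges over the stopping times with values in the time interval under consideration.

\medskip\noindent{\bf (F1)} \emph{If $Z(\cdot)^2M^f$ is of class (D) and $\sup_\tau\E[U(\tau)^2/M^f(\tau)]<\infty$, then $Z(\cdot)U$ is of class (D).}

Indeed, for every event $A$ the Cauchy--Schwarz inequality gives
\[
\E[|Z(\tau)U(\tau)|1_A]\le C\,\E[Z(\tau)^2M^f(\tau)1_A]^{1/2}.
\]

\medskip\noindent{\bf (F2)} \emph{Let $Z\in\cG^\perp$. For a locally bounded strategy, $Z(\cdot)G$ is a local martingale. Next let $U-U(0)$ be the gain of a strategy that is locally bounded on each $[\epsilon,T]$, $\epsilon>0$. If $(Z(\cdot)U)^+$ is of class (D), then $\E[ZU(T)]\ge U(0)\E Z$. If $Z(\cdot)U$ is of class (D), equality holds.}

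A bounded strategy stopped at $\tau$ is bounded, so $\E[Z(\tau)G(\tau)]=\E[ZG(\tau)]=0$ for all $\tau$. Thus $Z(\cdot)G$ is a martingale, and the first claim follows by localization. For the second, localization on $[\epsilon,T]$ and the conditional Fatou lemma give $\E[ZU(T)|\cF_\epsilon]\ge Z(\epsilon)U(\epsilon)$. Hence, for $k>0$,
\[
\E[(ZU(T))\vee(-k)]\ge\E[(Z(\epsilon)U(\epsilon))\vee(-k)].
\]
Let $\epsilon\downarrow0$, using uniform integrability, and then let $k\to\infty$. For the last claim apply this to $\pm U$.

\medskip\noindent{\bf (F3)} \emph{Let $Z(\cdot)$ be a square-integrable martingale with $dZ=-\chi Z(t-)dW+\sum_j\int_E\zeta_j\widetilde N_j(dt,dz)$. Suppose that $\int_0^T\av{|\zeta_j\ell_j|}\lambda_jdt<\infty$ a.s.\ and $\av{(Z(t-)+\zeta_j)\ell_j}=Z(t-)p_j$ for all $j$. Then $Z(T)\in\cG^\perp$.}

For a bounded strategy, the product rule shows that $Z(\cdot)G$ has drift
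\[
e^{r(T-t)}\sum_j\lambda_ju_j\cdot\big(Z(t-)p_j-\av{(Z(t-)+\zeta_j)\ell_j}\big)=0 .
\]
It is dominated by $\sup_t|Z(t)|\sup_t|G(t)|\in L^1$, so it is a martingale.

\medskip
For the last fact, let $\varphi$ be one of the $\phi^n$, or $\phi$ if $\psi$ is integrable. Start the equation $dU=-U(s-)^+(\chi\,dS_0+\sum_j\varphi_j\cdot dS_j)$ from $U(t)=1$. Its unique solution follows the linear equation up to and including the first event with $1+\varphi_j\cdot\ell_j\le0$, and is constant afterwards. Let $(\tau_k,j_k,z_k)$ be the times, lines and marks of the events. Then $U(s)^+$ equals
\begin{align*}
\cE^\varphi(t,s):={}&\exp\Big\{-\chi(W(s)-W(t))-\tfrac32\chi^2(s-t)-\sum_j\int_t^s\varphi_j\cdot p_j\lambda_j\,dv\Big\}\\
&\times\prod_{t<\tau_k\le s}\big(1+\varphi_{j_k}(\tau_k)\cdot\ell_{j_k}(z_k)\big)_+ .
\end{align*}

\noindent{\bf (F4)} \emph{Let $f\ge0$ be integrable, with $f_j(s)\le\Phi_j(\varphi_j(s),(\cK f)_j(s,\cdot))$ for all $j$ and a.e.\ $s$. Then $\cE^\varphi(t,\cdot)^2/M^f$ is a supermartingale on $[t,T]$.}

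By \eqref{dGamma}, between events this process has relative differential
\[
-2\chi\,dW+\sum_j(f_j-2\varphi_j\cdot p_j)\lambda_j\,ds .
\]
At an event of line $j$ it is multiplied by $(1+\varphi_j\cdot\ell_j)_+^2e^{-(\cK f)_j}$. The $F_j$-mean of this factor is at most $1+2\varphi_j\cdot p_j$, which is a.s.\ integrable against $\lambda_j\,ds$. Compensating the jumps gives the relative drift $\sum_j\lambda_j\{f_j-\Phi_j(\varphi_j,(\cK f)_j)\}\le0$. So the process is a nonnegative local supermartingale starting from $1/M^f(t)\le1$, hence a supermartingale.

\subsection{Proof of Proposition \ref{key}}
\begin{proof}
Write $M^n=M^{\psi^n}$. Since $M^0$ is bounded, $Z(\cdot)^2M^0$ is of class (D). Suppose that $Z(\cdot)^2M^n$ is of class (D). We prove the inequality for $n+1$. It implies that $Z(\cdot)^2M^{n+1}$ is of class (D), so the induction continues. The inequality for $n=0$ follows from $M^0\le M^1$.

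Fix $t$ and put $\cE(s)=\cE^{\phi^n}(t,s)$. We have
\[
\psi_j^n\le\psi_j^{n+1}=\Phi_j(\phi_j^n,(\cK\psi^n)_j)\le\Phi_j(\phi_j^n,(\cK\psi^{n+1})_j).
\]
So (F4) applies twice with the same $\phi^n$, and both $\cE^2/M^n$ and $\cE^2/M^{n+1}$ are supermartingales on $[t,T]$.

Let $U$ be the process with $U^+=\cE$ described before (F4). Since $\phi^n$ is bounded, $Z(\cdot)U$ is a local martingale on $[t,T]$ by (F2). If $Z\ge0$, then $|Z(\cdot)|\cE=(Z(\cdot)U)^+$. Under (P), $\phi^n>0$, so $U=\cE$ and $|Z(\cdot)|\cE=|Z(\cdot)U|$. In both cases $|Z(\cdot)|\cE$ is a local submartingale. The first supermartingale, the induction hypothesis and (F1) show that it is of class (D), hence a submartingale. Using the second supermartingale and $M^{n+1}(T)=1$, we obtain
\[
Z(t)^2\le\E\big[|Z|\cE(T)\,\big|\,\cF_t\big]^2\le\E[Z^2|\cF_t]\,\E[\cE(T)^2|\cF_t]\le\frac{\E[Z^2|\cF_t]}{M^{n+1}(t)} .
\]
By right-continuity this holds for all $t$ simultaneously. The last assertion follows from $M^n\uparrow M$.
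\end{proof}

\subsection{Proof of Lemma \ref{relation}}
\begin{proof}
From now on $\cE=\cE^\phi(0,\cdot)$, so that $D^+=M(0)\cE/\theta$. By \eqref{dGamma}, the process $M(0)\cE/M$ is multiplied by $y_j$ at an event of line $j$. Between events its relative differential is $-\chi\,dW+\sum_j(\psi_j-\phi_j\cdot p_j)\lambda_jdt$, and $\psi_j-\phi_j\cdot p_j=1-\av{y_j}$ by \eqref{foc}. It therefore solves \eqref{Y}, whose integrals exist by the bound in Lemma \ref{coeff}(ii). Thus $Y=M(0)\cE/M$ is a local martingale, and $\theta D^+=YM$.

By (F4) with $(\varphi,f)=(\phi,\psi)$,
\begin{equation}\label{bound}
\sup_\tau\E[\cE(\tau)^2/M(\tau)]\le1/M(0).
\end{equation}
Since $M\ge1$, this gives $\sup_\tau\E Y(\tau)^2\le M(0)$. So $Y$ is a square-integrable martingale. By \eqref{foc} and (F3) with $\zeta_j=Y(t-)(y_j-1)$, we have $Y(T)\in\cM$. Proposition \ref{key} at $t=0$ now gives $\E Y(T)^2\ge M(0)$, so equality holds.

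Let $Z\in\cM$. By Proposition \ref{key}, \eqref{bound} and (F1), $Z(\cdot)D^+$ is of class (D). Then (F2) gives $\E[ZD(T)]\ge D(0)$. Under (P), $\phi>0$ and so $D>0$. The same argument then shows that $Z(\cdot)D$ is of class (D) for every $Z\in\cG^\perp$. The equality in (F2) gives $\E[ZY(T)]=M(0)\E Z$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
(i) If $\psi$ is integrable, then $Y(T)\in\cM$, and $\cV\le J(Y(T))<\infty$. If it is not, then $M^{\psi^n}(0)\to\infty$, because each $g_j$ is bounded away from zero on $[0,T]$. By Proposition \ref{key} every $Z\in\cM$ has $\E Z^2\ge M^{\psi^n}(0)$ for all $n$. So $\cM$ is empty, and $\cV=\infty$ by Lemma \ref{dual}.

(ii) By \eqref{dGamma}, \eqref{linear} and (S), $d\Gamma^\gamma=-\sum_jc_j\lambda_jdt-\sum_j\xi_j\cdot dS_j$. Hence
\[
L=\Gamma^\gamma(0)-G_\xi,\qquad G_\xi:=\sum_j\int_0^T\xi_j\cdot dS_j\in\cG .
\]
It follows that
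\[
\cV\le J(Y(T))=e^{rT}x_0-\Gamma^\gamma(0)+\frac{M(0)-1}{2\theta}=\bar x-\frac{M(0)+1}{2\theta},
\]
which is the right side of \eqref{value}.

For any strategy, the shortfall \eqref{shortfall} satisfies $dD=-dG-\sum_j\xi_j\cdot dS_j$ and $D(0)=M(0)/\theta$. Under \eqref{feedback} this is equation \eqref{D}, so the feedback rule defines a strategy. Its terminal gain is $G(T)=D(0)-D(T)-G_\xi$. By Lemma \ref{relation}, $D(T)^+=Y(T)/\theta\in L^2$ and $\E[ZG(T)]\le0$ for $Z\in\cM$. So the strategy is admissible.

Finally, $X^*(T)=\bar x-D(T)\ge\bar x-Y(T)/\theta$. For every $Z\in\mathcal D$,
\begin{align*}
\E[ZX^*(T)]+\frac{\E Z^2-1}{2\theta}&\ge\bar x-\frac{\E[ZY(T)]}\theta+\frac{\E Z^2-1}{2\theta}\\
&=\bar x-\frac{M(0)+1}{2\theta}+\frac{\E(Z-Y(T))^2}{2\theta}.
\end{align*}
Equality holds for $Z=Y(T)$, because $Y(T)D(T)^-=0$. This proves optimality, formula \eqref{value}, and uniqueness of the minimizing density.
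\end{proof}

\subsection{Proof of Theorem \ref{horizon}}
\begin{proof}
(i) Each $f_j$ is continuous, positive and nondecreasing on $[0,\infty)$. Since $z^2e^{-xz}\le x^{-2}$, we also have $f_j(x)\ge\kappa_j^2\mu_j^2x^2$. The function $\eta$ is nondecreasing and is the limit of the Picard iterates of \eqref{eta} started at zero. If $s>0$ is so small that $\sum_if_i(1)\int_0^sk_{ij}\le1$ for all $j$, the iterates are at most 1 on $[0,s]$. So $T^*>0$. If $x$ is as in the statement, the iterates are at most $x$ everywhere, so $T^*=\infty$.

Conversely, let $T^*=\infty$ and $x_j=\lim_{s\to\infty}\eta_j(s)$. Monotone convergence gives $x_j=\sum_i\|k_{ij}\|f_i(x_i)$. It suffices to show that $I=\{j:x_j=\infty\}$ is empty. Suppose not, and put $\underline\eta=\min_{j\in I}\eta_j$, which tends to infinity. For each $j\in I$ there is $i\in I$ with $\|k_{ij}\|>0$. By \eqref{eta} there are therefore $c_0,\epsilon_0>0$ with
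\[
\underline\eta(s+\epsilon)\ge c_0\epsilon^\omega\,\underline\eta(s)^2\qquad(s\ge0,\ 0<\epsilon\le\epsilon_0).
\]
Choose $s_0$ with $c_0\epsilon_0^\omega\underline\eta(s_0)\ge2$, and put $s_{n+1}=s_n+\epsilon_02^{-n/\omega}$. Induction gives $\underline\eta(s_n)\ge2^n\underline\eta(s_0)$. The sequence $(s_n)$ is bounded, which contradicts $T^*=\infty$.

(ii) We drop the index 1. The ratio $\mu x/f(x)$ tends to zero at $0$ and at $\infty$, so its maximum is attained. The inequalities in (i) for $j\ne1$ can always be met by taking $x_j$ large. The one for $j=1$ is $\mu x\ge\varrho f(x)$, which is solvable exactly when $\varrho\le\varrho^*$.

Let $\nu(x)=\int z^2e^{-xz}F(dz)$ and $A(x)=\int_0^x\nu(s)ds$. Then
\begin{equation}\label{fA}
f(x)=\mu x-\int_0^xA(s)ds+\frac{(\kappa\mu+A(x))^2}{\nu(x)} .
\end{equation}
Since $\nu$ is strictly decreasing, for $x>0$ we have $A(x)>x\nu(x)$ and
\[
\frac{A(x)^2}{\nu(x)}-\int_0^xA(s)ds\ge xA(x)-\int_0^xA(s)ds=\int_0^xs\nu(s)ds\ge\frac{x^2\nu(x)}2 .
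\]
By the arithmetic-geometric mean inequality,
\[
f(x)>(1+2\kappa)\mu x+\frac{x^2\nu(x)}2+\frac{\kappa^2\mu^2}{\nu(x)}\ge\big(1+(2+\sqrt2)\kappa\big)\mu x .
\]
This is the strict upper bound on $\varrho^*$. For the matching lower bound take $x=\sqrt2\kappa\mu/\nu(0)$. Since $\nu$ is continuous at zero, \eqref{fA} gives $f(x)=\mu x+(2+2\sqrt2)\kappa^2\mu^2/\nu(0)+o(\kappa^2)$. Hence $f(x)/(\mu x)=1+(2+\sqrt2)\kappa+o(\kappa)$.

(iii) While it is finite, $\eta_1$ solves $\eta_1'=k_0f_1(\eta_1)-\delta\eta_1$ with $\eta_1(0)=0$. The right side is positive because $\varrho>\varrho^*$, so the solution of this equation explodes at the stated time. Before that time it solves the first equation of \eqref{eta}, and so dominates the minimal solution $\eta_1$. The other $\eta_j$ are finite as long as $\eta_1$ is.
\end{proof}

\section{Proofs of Statements in Section 4}

\subsection{Proof of Lemma \ref{neumann}}
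\begin{proof}
For $y,a\ge0$,
\[
y^2e^a-2y+1=(ye^{a/2}-1)^2+2y(e^{a/2}-1)\ge(ye^{a/2}-1)^2+ay .
\]
Also $\av{(y_je^{a_j/2}-1)\ell_j}\ge p_j-\mu_j>0$. By \eqref{foc} and the Cauchy--Schwarz inequality,
\[
\psi_j\ge c_0+(\mathcal L\psi)_j,\qquad c_0:=\min_j\frac{(p_j-\mu_j)^2}{\av{\ell_j^2}}>0 .
\]
The operator $\mathcal L$ is positive, so iteration gives $c_0\sum_n\mathcal L^n\mathbf 1\le\psi$. Since $c$ is bounded, all the claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{unspanned}}
\begin{proof}
\emph{1) Elements of $\cG^\perp$.} Consider predictable fields $f_j(t,z)$ with
\[
\av{f_j\ell_je^{-a_j}}=0,\qquad \|f\|^2:=\sum_j\E\int_0^T\av{f_j^2e^{-a_j}}\frac{\lambda_j}M\,dt<\infty .
\]
The field $q$ is one of them, and $\|q\|=\varepsilon$. Recall that $\cE>0$ under (P), and define
\begin{equation}\label{Rf}
R^f(t)=\cE(t)\sum_j\int_0^t\frac1{\cE(s-)}\Big(\int_E\frac{f_j}{1+\phi_j\ell_j}N_j(ds,dz)-\av{f_je^{-a_j}}\lambda_j\,ds\Big).
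\end{equation}
The product rule gives
\begin{equation}\label{dR}
dR^f=-R^f(t-)\Big(\chi\,dS_0+\sum_j\phi_j\,dS_j\Big)+\sum_j\Big(\int_Ef_jN_j(dt,dz)-\av{f_je^{-a_j}}\lambda_j\,dt\Big).
\end{equation}
In the drift of $(R^f)^2/M$ the terms in $\chi^2$ cancel. Line $j$ contributes $\lambda_j/M$ times
\[
\av{(R^f(1+\phi_j\ell_j)+f_j)^2e^{-a_j}}+(R^f)^2(\psi_j-1-2\phi_jp_j)-2R^f\av{f_je^{-a_j}}=\av{f_j^2e^{-a_j}} .
\]
Here we used $\psi_j=\Phi_j(\phi_j,a_j)$ and $\av{f_j\ell_je^{-a_j}}=0$. Localization and Fatou's lemma yield
\begin{equation}\label{Rbound}
\sup_\tau\E[R^f(\tau)^2/M(\tau)]\le\|f\|^2 .
\end{equation}
By \eqref{dGamma}, \eqref{foc} and \eqref{dR}, the process $Z^f=R^f/M$ satisfies
\[
dZ^f=-\chi Z^f(t-)dW+\sum_j\int_E\Big(Z^f(t-)(y_j-1)+\frac{f_je^{-a_j}}{M(t-)}\Big)\widetilde N_j(dt,dz).
\]
By \eqref{Rbound} and $M\ge1$, it is a square-integrable martingale, and (F3) applies. So $R^f(T)\in\cG^\perp$ and $\E R^f(T)=0$. By Proposition \ref{key}, $(R^f)^2/M=(Z^f)^2M$ is of class (D). We may therefore pass to the limit in the localization with equality:
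\begin{equation}\label{iso}
\E R^f(T)^2=\|f\|^2 .
\end{equation}

\emph{2) Decomposition of the liability.} Let $R=R^q$ and
\[
U(t)=\sum_j\int_0^tc_j\lambda_j\,ds+\Gamma^{\hat\gamma}(t)-R(t),
\]
so that $U(T)=L-R(T)$. We have $\hat\gamma_j-c_j=\av{b_jy_j}=\hat\xi_jp_j+\av{q_je^{-a_j}}$. In particular $|\hat\xi_j|\le C(1+\psi_j)$. By \eqref{dGamma} and \eqref{dR},
\[
dU=\chi R(t-)\,dS_0+\sum_j(\phi_jR(t-)-\hat\xi_j)\,dS_j .
\]
Lemma \ref{neumann} gives $|\Gamma^{\hat\gamma}|\le C\log M$. Together with $\Lambda(T)\in L^2$ and \eqref{Rbound}, this shows that $\sup_\tau\E[U(\tau)^2/M(\tau)]<\infty$. Proposition \ref{key}, (F1) and (F2) now give
\begin{equation}\label{price}
\E[ZL]=\Gamma^{\hat\gamma}(0)\,\E Z+\E[ZR(T)]\qquad\text{for all }Z\in\cG^\perp .
\end{equation}
Put $\hat Z=Y(T)+\theta R(T)$, which lies in $\cG^\perp$ and has mean one. By Lemma \ref{relation}, $\E[R(T)Y(T)]=0$, and $\E[ZY(T)]=M(0)$ for every $Z\in\cG^\perp$ of mean one. For such $Z$, expanding the square and using \eqref{iso} and \eqref{price} gives
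\[
J(Z)=\overline\cV-\frac\theta2\varepsilon^2+\frac1{2\theta}\E(Z-\hat Z)^2 .
\]
By Lemma \ref{dual}, with distance measured in $L^2$,
\begin{equation}\label{dist}
\cV=\overline\cV-\frac\theta2\varepsilon^2+\frac1{2\theta}\operatorname{dist}(\hat Z,\cM)^2 .
\end{equation}

\emph{3) Proof of (i).} Since $Y(T)\in\cM$, the distance in \eqref{dist} is at most $\theta\varepsilon$. This gives the bounds on $\cV$. For $X\in L^2$,
\[
\E[\hat ZX]+\frac{\E\hat Z^2-1}{2\theta}-\Big(\E X-\frac\theta2\Var X\Big)=\frac1{2\theta}\Var(\hat Z+\theta X)\ge0 .
\]
Hence $\cV_{MV}\le J(\hat Z)=\overline\cV-\frac\theta2\varepsilon^2$. The same identity, with any $Z\in\mathcal D$ in place of $\hat Z$, shows that $V_\theta$ dominates the MV criterion.

Let $D$ solve \eqref{D}, and put $\hat D=D+R$. Consider the strategy with
\[
e^{r(T-t)}\sigma_0\pi=\chi\hat D(t-),\qquad e^{r(T-t)}u_j=\phi_j\hat D(t-)-\hat\xi_j .
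\]
Its gain is $G=D(0)-D+U-U(0)$. So $\hat D(t)=\hat x-e^{r(T-t)}X(t)+\Gamma^{\hat\gamma}(t)$, where $\hat x=e^{rT}x_0-\Gamma^{\hat\gamma}(0)+M(0)/\theta$, and this is the feedback strategy in the statement. By Lemma \ref{relation} and \eqref{price}, $G(T)$ is in $L^2$ and is orthogonal to $\cG^\perp$. So the strategy is admissible, and $G(T)$ lies in the closure of $\cG$. Since $\hat Z+\theta X(T)=\theta\hat x$ is constant, its MV value is $J(\hat Z)$. The MV criterion is continuous on $L^2$, so $\cV_{MV}=J(\hat Z)$.

\emph{4) Proof of (ii).} Under (S), $L\in\R+\cG$, as shown in the proof of Theorem \ref{main}. Then \eqref{price} with $Z=R(T)$ gives $\varepsilon^2=\E[R(T)L]=0$. Conversely, if $\varepsilon=0$, then $q_j=0$ a.e., because $\lambda_j/M>0$. So $(\cK\hat\gamma)_j=\hat\xi_j\ell_j$ and $\hat\gamma_j=c_j+\hat\xi_jp_j$ a.e. Thus $\hat\gamma$ is an integrable solution of \eqref{linear}. By uniqueness $\hat\gamma=\gamma$ a.e., and (S) holds.

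\emph{5) Proof of (iii) and of the first part of (iv).} Let $\varsigma_n$ be the first time at which the sum of $1/\cE$, $\Lambda$ and the number of events reaches $n$, with $\inf\emptyset=\infty$. Almost surely, $\varsigma_n=\infty$ for large $n$. Put
\[
f_j^n=1_{\{t\le\varsigma_n\}}\big(q_j1_{\{|q_j|\le n\}}-v_j^n\ell_j\big),\qquad v_j^n=\frac{\av{q_j1_{\{|q_j|\le n\}}\ell_je^{-a_j}}}{\av{\ell_j^2e^{-a_j}}} .
\]
The expression in parentheses is the projection of $q_j1_{\{|q_j|\le n\}}$ onto the orthogonal complement of $\ell_j$ in $L^2(e^{-a_j}F_j)$. Therefore $\av{(f_j^n)^2e^{-a_j}}\le C$, and $\|f^n-q\|\to0$ by dominated convergence. By \eqref{iso} and linearity, $R_n:=R^{f^n}(T)\to R(T)$ in $L^2$. By Lemma \ref{coeff}(iii),
\[
\frac{|f_j^n|}{1+\phi_j\ell_j}\le n+\frac{|v_j^n|}{\phi_j}\le n+\frac{n\mu_j}{p_j-\mu_j}.
\]
So the sum in \eqref{Rf} is bounded, and $|R_n|\le C_nY(T)$ for some constant $C_n>0$. It follows that $Y(T)+sR_n\in\cM$ for $0\le s\le1/C_n$, and for these $s$
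\[
\operatorname{dist}(\hat Z,\cM)^2\le\E(\theta R(T)-sR_n)^2 .
\]
Taking $s=\theta$ gives $\limsup_{\theta\downarrow0}\theta^{-2}\operatorname{dist}(\hat Z,\cM)^2\le\E(R(T)-R_n)^2$ for every $n$. With \eqref{dist} this proves the expansion in (iii). The second claim of (iii) then follows from (i) and (ii).

If $\varepsilon>0$, fix $n$ with $\E[R(T)R_n]>0$. For any $\theta$ and all small $s>0$, we have $\E(\theta R(T)-sR_n)^2<\theta^2\varepsilon^2$. So $\cV<\overline\cV$ by \eqref{dist}.

\emph{6) Proof of the second part of (iv).} Let $\varepsilon>0$ and $\chi\ne0$. By \eqref{dist}, it suffices to prove $P(\hat Z<0)>0$. The martingale $\hat Z(\cdot)$ equals $\theta\hat D/M$. It is therefore enough to show that $\hat D(\tau_1)<0$ with positive probability on $\{\tau_1\le T\}$, where $\tau_1$ is the time of the first event.

Before $\tau_1$ we have $\lambda_j=g_j$. Since $\phi_jp_j>0$ and $\av{q_je^{-a_j}}$ is bounded, \eqref{Rf} gives $|\hat D(t-)|\le B_t(W)$ for $0<t\le\tau_1\wedge T$, where
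\[
B_t(w)=C\Big(e^{-\chi w(t)}+\int_0^te^{-\chi(w(t)-w(s))}ds\Big).
\]
For $t>0$ the functional $B_t$ is continuous in the uniform norm. It tends to zero along the paths $w_n(s)=n\chi s$. Wiener measure has full support, so $P(B_t(W)<\epsilon)>0$ for all $t,\epsilon>0$.

Since $\varepsilon>0$, $\ell_j>0$ and $\av{q_j\ell_je^{-a_j}}=0$, some $q_j$ is negative on a set of positive $dt\otimes F_j$ measure. The first event is independent of $W$. It occurs in line $j$, at $(dt,dz)$, with probability $g_j(t)\exp\{-\sum_i\int_0^tg_i\,ds\}\,dt\,F_j(dz)$. At such an event, \eqref{D} and \eqref{dR} give
\[
\hat D(t)\le B_t(W)\big(1+\phi_j(t)\ell_j(z)\big)+q_j(t,z).
\]
By Fubini's theorem the right side is negative with positive probability. Hence $\cV>\cV_{MV}$.
\end{proof}

\end{appendices}
\end{document}
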